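# WHEN PAIRS PREDICT EVERY DEPLOYMENT: A RIGIDITY THEORY OF RESOURCE-COUPLED CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Controllers whose effects on a transition kernel add can still interact at every order in long-horizon value, and running them separately does not identify the value of running them together. We determine when running them two at a time does. The data are one expected return per arm. The plant and the controllers' footprints on $d$ hidden channels are unknown.

Under an explicit condition on the plant, *pair-rigidity*, it suffices to measure singles and pairs in a generic reference panel of polynomial size, and $2d+1$ pairs for each further controller. Among models with at most $d$ channels and a bounded number of parameters, these values determine every footprint up to a common change of basis, and the value of every feasible deployment. Jackson networks with additive capacity changes are pair-rigid, as are generic plants with more states than channels and chains with nonconstant reward and unrestricted kernel perturbations. In particular, for almost every family of more than $S^4$ additive perturbations of an $S$-state chain with nonconstant reward, pairs determine the whole factorial table among $S$-state systems.

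The condition is sharp. When it fails, at almost every baseline some countable-state plant matches all pairs of small footprints and differs on triples. Adding triples inside the panel always restores identification. Finally, if the panel's footprints are sufficiently dense in a ball, reconstruction is Hölder stable against $d$-channel plants with arbitrary state spaces.

## 1 INTRODUCTION

A controller acts on its environment through its commands and through the resources it consumes. Anonymous (2027) showed that such effects do not add in value even when they add in the one-step kernel. They also showed that complete trajectories from the separate arms can leave the sign of the joint benefit undetermined. Their remedy is to measure the joint arm or to justify coverage across regimes.

With $m$ controllers, or $m$ execution and actuation factors, there are $2^m$ joint arms. We therefore ask: *how many controllers must ever be run together before the value of every combination is determined?*

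Let $J(T)$ be the value of deploying the set $T$. The interaction studied by Anonymous (2027) is

$$\Gamma_{ij}=J(\{i,j\})-J(\{i\})-J(\{j\})+J(\emptyset). \tag{1}$$

Higher-order interactions do not vanish in general. Moreover, to leading order, $\Gamma_{ij}$ depends on each kernel perturbation only through two vectors. Nevertheless, the exact numbers (1), together with the baseline and single values, can determine all higher-order interactions.

We prove three results. **First**, for a pair-rigid plant and a generic reference panel, pairs identify the hidden footprints and all deployment values among models with no more channels and boundedly many parameters (Theorem 1). Controllers outside the panel are arbitrary and need never be run with one another. **Second**, pair-rigidity holds for broad classes of plants, including unrestricted additive kernels (Theorem 2 and Corollary 3). When it fails, pairs are insufficient at almost every baseline (Theorem 4), but triples still suffice. **Third**, with a dense panel, the conclusion survives noise and needs no bound on the competing model's state space (Theorem 5).

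The proofs adapt ideas from generic rigidity and from the geometry of tube manifolds. Section 5 credits these sources.

## 2 Controller libraries and hidden footprints

A *plant* has an initial law $\rho$, a bounded reward $r$, a discount $\gamma\in(0,1)$, and a family of kernels

$$P(x)=P_0+\sum_{k=1}^d x_kG_k,\qquad x\in\mathbb R^d .$$

Each $G_k$ is a bounded signed kernel with zero row sums, called a *channel*. Controller $i$ has a *footprint* $a_i\in\mathbb R^d$. An *arm* is a set $T$ of controllers. Its total footprint is $a_T=\sum_{i\in T}a_i$, and it is *feasible* if $P(a_T)$ is stochastic. Its value is

$$J(T)=f(a_T),\qquad f(x)=\rho\,(I-\gamma P(x))^{-1}r. \tag{2}$$

We call $f$ the *response*. On $S$ states, taking $d=S(S-1)$ allows every perturbation. The only assumption is then that kernels add, which is the condition $K=0$ of Anonymous (2027).

A finite-state response is rational, and our identification theorem uses nothing else. Accordingly, a *model* is a real rational function $f$ on $\mathbb R^d$ together with footprints $(a_i)$. This also covers finite horizons, unichain average rewards, rewards affine in $x$, and the stationary utility of a Jackson network,

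$$f(x)=-\sum_{k=1}^d\frac{\lambda_k}{s_k+x_k}. \tag{3}$$

Here $\lambda_k>0$ is the flow through station $k$, $s_k>0$ is its slack, and $x_k$ is its capacity change. Measured arms are always assumed to avoid the poles of the model under consideration.

A response is *reduced* if no constant $v\ne0$ satisfies $\nabla f\cdot v\equiv0$. Projecting out such directions changes no value, so we take the true response to be reduced, with $d\ge1$.

A model has *at most $p$ parameters* if the coefficients of its response lie in a field generated by $p$ real numbers. Footprints are not counted. An $S$-state plant with $d$ channels has at most $(d+3)S^2$ parameters.

**The experiment.** Choose $N$ controllers as a *panel*. Their footprints are unknown too. The *order-$q$ design*, for $q\in\{2,3\}$, measures:

- every arm of at most $q$ panel members;
- for each controller outside the panel, its pairs with $2d+1$ panel members.

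No states, trajectories, doses, or resource counters are recorded.

## 3 A rigidity calculus for pair experiments

Suppose a second model reproduces all pair values after a nonlinear relabeling $\varphi$ of the footprints:

$$f(a+b)=g(\varphi(a)+\varphi(b)). \tag{4}$$

In the second model, transferring footprint from one controller to the other leaves the value unchanged. In the original coordinates, such a transfer is a vector field $\xi$ satisfying

$$\nabla f(a+b)\cdot\big(\xi(a)-\xi(b)\big)=0\qquad\text{for all }a,b. \tag{5}$$

Let $\mathfrak p(f)$ be the space of real rational solutions of (5). It contains the constant fields. It is finite-dimensional and consists of polynomial fields (Lemma 7).

A *frame* is a $d$-tuple in $\mathfrak p(f)$ whose members commute under the Lie bracket and are linearly independent at some point. We call $f$ **pair-rigid** if every frame consists of constant fields.

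**Theorem 1** (Reconstruction from pairs)**.** *Let $f$ be a reduced rational response on $\mathbb R^d$. Put $q=2$ if $f$ is pair-rigid and $q=3$ otherwise. Let*

$$N\ge p+d^2+3d+1. \tag{6}$$

*For Lebesgue-almost every choice of the $N$ panel footprints, and for every choice of the remaining footprints, the following holds. If a model $(g,(a_i'))$ with at most $d$ channels and at most $p$ parameters has the same values on the order-$q$ design, then there is an invertible $d\times d$ matrix $L$ with*

$$g(Lx)\equiv f(x),\qquad a_i'=La_i\quad\text{for every controller }i. \tag{7}$$

*In particular, the two models assign the same value to every arm.*

Only the panel is generic. The plant is fixed arbitrarily, and the competing model may be chosen after seeing the data. The number of channels need not be known exactly. If the truth has at most $p$ parameters, then among the $p$-parameter models that fit, those with the fewest channels are correct.

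For a fixed panel, $m$ controllers require $(2d+1)m+O(1)$ arms, while their footprints have $dm$ coordinates. An execution factor and an actuation factor can thus be benchmarked separately against the panel, and their joint value is then determined.

**Proof idea.** A competing model can use its free parameters to imitate only boundedly many panel members. On the others, a transcendence-degree count turns finitely many numerical equalities into identities of the form (4). Any three such members then produce a frame. Appendices A.1 and A.2 give the proof.

### 3.1 Which plants are pair-rigid

**Theorem 2** (Rigid plants)**.** *Each of the following responses is reduced and pair-rigid.*

*(a) Any rational $f$ with no affine symmetry, meaning that no nonzero affine vector field $v$ satisfies $\nabla f\cdot v\equiv0$.*

*(b) The Jackson response (3).*

*(c) For fixed $\gamma$ and $S\ge d+1$, the response of almost every $S$-state plant with $d$ channels.*

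*(d) For every $S\ge2$, every $\rho$, and every nonconstant $r$, the response (2) when the channels form a basis of all $S\times S$ matrices with zero row sums.*

Condition (a) can be checked by solving a finite linear system. Part (d) is harder. For $S\ge3$, equation (5) then has nonconstant solutions, and one must show that they cannot be assembled into a frame.

**Corollary 3** (Unrestricted additive kernels)**.** *Fix an $S$-state chain $P_0$ with $S\ge2$, an initial law, a discount, and a nonconstant reward. Let $m>S^4$. Consider matrices $A_1,\dots,A_m$ with zero row sums such that $P_0+\sum_{i\in T}A_i$ is stochastic whenever $|T|\le2$. For almost every such family, the values $J(T)$ with $|T|\le2$ determine $J(T)$ for every feasible $T$, among all additive-kernel systems with at most $S$ states.*

The competing system may have a different baseline, initial law, reward, and discount.

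The four-state worlds of Anonymous (2027, Theorem 5) are also pair-rigid. Up to an affine change of value, their response is $xy/[(z+\gamma x)(z+\gamma y)]$ for a constant $z>0$. An affine symmetry would have first component divisible by $x(z+\gamma x)$, so both components must vanish. Theorem 1 is consistent with their lower bound because the panel supplies the coverage that the three separate arms lack.

### 3.2 What pairs cannot identify

**Theorem 4** (Rigidity is necessary)**.** *Let $f$ be rational, reduced, and not pair-rigid. For almost every baseline $x_0$, there are a function $g$ and a local diffeomorphism $\varphi$, both analytic near $0$, with $\varphi(0)=0$ and the following properties. For all sufficiently small footprints, the systems*

$$\big(f(x_0+\cdot),(a_i)\big)\qquad\text{and}\qquad\big(g,(\varphi(a_i))\big)$$

*agree on every arm of size at most two. They disagree on almost every triple of small footprints. For any $\gamma\in(0,1)$, the function $g$ is, near $0$, the response of a countable-state plant with $d$ channels.*

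**A finite-state construction.** Failure also occurs between finite-state plants. Put

$$f(x)=x_3+x_1x_2+x_1^3,\qquad g(y)=y_3+y_1y_2,$$

$$\varphi(x)=(x_1,\;x_2+3x_1^2,\;x_3-2x_1^3).$$

Both polynomials are finite-state responses near $0$ (Appendix A.5). Write $t_i$ for the first coordinate of $a_i$. Expanding gives

$$f(a_T)-g\Big(\sum_{i\in T}\varphi(a_i)\Big)=\Big(\sum t_i\Big)^3-3\sum t_i\sum t_i^2+2\sum t_i^3=6\sum_{\{i,j,l\}\subset T}t_it_jt_l. \tag{8}$$

The two systems agree on all pairs, however large the library is. Hence three is the least order that works for every plant.

**The other hypotheses.** Single values never exclude the additive model $g(y)=f(0)+y$ with $a_i'=J(\{i\})-J(\emptyset)$.

The bound on channels cannot be dropped. With one extra channel, the response $f(x)+y(y-1)\cdots(y-q)$ and footprints $(a_i,1)$ match the truth exactly on the arms of size at most $q$.

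The linear dependence on $p$ in (6) is also necessary. When the library is the panel, the response $f(x)+\prod_{|T|\le q}(x_1-a_{T,1})$ fits the design and has only $N$ more parameters than $f$.

## 4 Noisy values and unbounded hidden state

A bound on parameters is unattractive when the hidden state is large. A denser panel removes that assumption and also gives stability.

Let $\mathcal A(B)$ be the class of systems $(g,\Omega',(a_i'))$ with the following properties:

- $\Omega'\subset\mathbb R^d$ is convex, contains $0$, and lies in the ball of radius $B$;
- $g$ is holomorphic and bounded by $B$ on the complex $1/B$-neighborhood of $\Omega'$, and is real at real points.

An arm is feasible in this system if $a_T'\in\Omega'$, and its value is $J'(T)=g(a_T')$. After a linear change of coordinates, every discounted plant with at most $d$ channels and $|r|\le1$ belongs to $\mathcal A(B)$ for $B=\max\{2\sqrt d,\,4/(1-\gamma)\}$. Its state space is arbitrary (Appendix A.6).

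**Theorem 5** (Stable reconstruction)**.** *Let $f$ be reduced and rational, with $q$ as in Theorem 1. Let $\Omega$ be a compact convex set that contains $0$ and no pole of $f$, and call an arm feasible for $f$ if $a_T\in\Omega$. Let $W_0$ be a ball with $qW_0\subset\Omega$. There are $C,\kappa,\eta_0>0$, depending only on $(f,\Omega,W_0,B)$, with the following property.*

*Let $0<\eta\le\eta_0$, and suppose the panel footprints contain a $1/\log(1/\eta)$-net of $W_0$. Measure every arm of at most $q$ panel members and every pair that contains a panel member. Suppose these arms are feasible both for $f$ and for a system in $\mathcal A(B)$, and that their values in the two differ by at most $\eta$. Then there is an invertible $L$ such that*

$$|a_i'-La_i|\le C\eta^\kappa,\qquad |J'(T)-J(T)|\le C(1+|T|)\,\eta^\kappa \tag{9}$$

*for every controller $i$ and every arm $T$ feasible in both.*

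A panel of $O(\log^d(1/\eta))$ controllers can meet the net condition. The constants depend neither on the library size nor on the competitor's state space. By Theorem 4, the statement with $q=2$ fails for non-rigid plants at almost every baseline.

**Sampling cost.** Suppose the truth is the rational model and itself lies in $\mathcal A(B)$, with episode returns bounded by $B$. Let $M=O(mN+N^q)$ be the number of measured arms. By Hoeffding's inequality, $O(B^2\eta^{-2}\log(M/\omega))$ episodes per arm estimate all values within $\eta/2$, with probability at least $1-\omega$.

Choose any system in $\mathcal A(B)$ that fits these estimates within $\eta/2$ and in which the measured and target arms are feasible. The truth is one such system, and (9) applies to all of them. For a fixed plant and confidence level, a suitable panel therefore gives accuracy $\varepsilon$ on feasible deployments of up to $k$ controllers from $m\log m\cdot\mathrm{poly}(k/\varepsilon)$ episodes.

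**A certificate from the fitted model.** The two roles can be exchanged. Let the rational model be the fitted one, and let the real system be any member of $\mathcal A(B)$. The rigidity and net conditions then concern only the fit, and (9) bounds its error on the real system.

## 5 Related Work

**Deployment evaluation.** Anonymous (2027) supplies the setting and the obstruction addressed here. Farias et al. (2022) correct Markovian interference by Taylor expansion, using observed states. Bubble-Up predicts colocation effects by profiling programs against a synthetic stressor with a controlled pressure level (Mars et al., 2011). Our reference controllers have unknown multidimensional footprints and are calibrated by their own pair values.

**Additive latent models.** Uniqueness of a one-dimensional additive scale is classical in conjoint measurement (Luce and Tukey, 1964). Models of the form $f(\sum a_i)$ are fitted in genetics with one latent dimension (Otwinowski et al., 2018) or several (Tonner et al., 2022). Wood et al. (2012) predict drug combinations from pairs using a specified formula.

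The closest identification theorem we know is that of von Kügelgen et al. (2025). It identifies additive latent shifts from full multivariate outcome distributions, assuming Gaussian latent variables and an invertible decoder. Here each arm gives one scalar, and the response is not invertible when $d>1$.

**Rigidity and geometry.** Algebraic independence is a standard tool in generic rigidity (Connelly, 2005). Cruickshank et al. (2023) treat general algebraic measurement maps that are known in advance, whereas our map is unknown. The count $2d+1$ follows the principle of Sontag (2002).

Our frame criterion is modeled on the correspondence between tube realizations of CR manifolds and abelian algebras of vector fields (Fels and Kaup, 2008). Example (8) is a real form of the known equivalence between the tube over Cayley's cubic and a quadric; see Isaev (2011) for this theory. Appendix A.4 gives an elementary version of a classical prolongation calculation (Kobayashi and Nagano, 1964), followed by a count in the style of Schur (1905). Lemma 8 follows the approach of Yomdin (2011) to discrete Remez inequalities.

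## 6 Limitations and conclusion

All results assume that footprints add and that competing models have at most the true number of effective channels. Theorem 1 needs a generic panel, and Theorem 5 needs a dense one. We do not claim that the term $d^2$ in (6), or the threshold $S^4$, is optimal. The constants in Theorem 5 are not explicit and can be poor. We give no efficient algorithm for fitting the panel and report no experiments.

Within these limits, the required experimental order is two for pair-rigid plants and never exceeds three. The pairwise interactions that defeat additive evaluation also carry the information needed to replace it.

## AI use statement

A large language model developed the statements and proofs and wrote the text. The proofs have not been machine-checked.

## Reproducibility statement

The paper uses no data or code. Appendix A proves all results and states the external theorems it uses.

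## REFERENCES

Anonymous. Policies are programs: A factorial theory of resource-coupled control. Submitted to ICLR, 2027.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33:549–563, 2005.

J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990, 2023.

V. Farias, A. Li, T. Peng, and A. Zheng. Markovian interference in experiments. arXiv:2206.02371, 2022.

G. Fels and W. Kaup. Local tube realizations of CR-manifolds and maximal abelian subalgebras. arXiv:0810.2019, 2008.

A. Isaev. *Spherical Tube Hypersurfaces*. Springer, 2011.

S. Kobayashi and T. Nagano. On filtered Lie algebras and geometric structures I. *Journal of Mathematics and Mechanics*, 13:875–907, 1964.

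R. D. Luce and J. Tukey. Simultaneous conjoint measurement: A new type of fundamental measurement. *Journal of Mathematical Psychology*, 1:1–27, 1964.

J. Mars, L. Tang, R. Hundt, K. Skadron, and M. L. Soffa. Bubble-Up: Increasing utilization in modern warehouse scale computers via sensible co-locations. In *MICRO*, 2011.

J. Otwinowski, D. McCandlish, and J. Plotkin. Inferring the shape of global epistasis. *PNAS*, 115, 2018.

I. Schur. Zur Theorie der vertauschbaren Matrizen. *Journal für die reine und angewandte Mathematik*, 130:66–76, 1905.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

P. Tonner, A. Pressman, and D. Ross. Interpretable modeling of genotype–phenotype landscapes with state-of-the-art predictive power. *PNAS*, 119, 2022.

J. von Kügelgen, J. Ketterer, M. Vollenweider, M. Scholkemper, X. Shen, N. Meinshausen, and J. Peters. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

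R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184, 1993.

K. Wood, S. Nishida, E. Sontag, and P. Cluzel. Mechanism-independent method for predicting response to multidrug combinations in bacteria. *PNAS*, 109, 2012.

Y. Yomdin. Remez-type inequality for discrete sets. *Israel Journal of Mathematics*, 186:45–60, 2011.

## A COMPLETE PROOFS AND COUNTEREXAMPLES

We use two properties of a reduced rational $f$ throughout.

First, its gradients on any open set span $\mathbb R^d$. Hence

$$\det\big[\nabla f(a+b_1),\dots,\nabla f(a+b_d)\big] \tag{10}$$

is a nonzero rational function of $(a,b_1,\dots,b_d)$.

Second, $f$ has no nonzero period. If $f(x+v)\equiv f(x)$, then the rational function $t\mapsto f(x+tv)-f(x)$ vanishes on the integers. It therefore vanishes identically, which forces $v=0$.

### A.1 Local rigidity

**Lemma 6** (Three charts)**.** *Let $f$ be reduced and rational. Let $\varphi_1,\varphi_2,\varphi_3$ be analytic local diffeomorphisms near three points of $\mathbb R^d$, and let $f$ and $g$ be analytic near the sums appearing below. Suppose that either*

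*(i) $f$ is pair-rigid and $f(x+y)=g(\varphi_i(x)+\varphi_j(y))$ locally for all $i\ne j$; or*

*(ii) $f(x+y+w)=g(\varphi_1(x)+\varphi_2(y)+\varphi_3(w))$ locally.*

*Then the three derivatives $D\varphi_i$ equal one constant matrix.*

*Proof.* Fix $t\in\mathbb R^d$ and put $\xi_i=(D\varphi_i)^{-1}t$. The operator $\xi_i(x)\cdot\nabla_x-\xi_j(y)\cdot\nabla_y$ annihilates $\varphi_i(x)+\varphi_j(y)$.

In case (ii), this gives $\nabla f(x+y+w)\cdot(\xi_1(x)-\xi_2(y))=0$. Varying $w$ shows that $\xi_1(x)=\xi_2(y)$ for all nearby $x,y$. By symmetry, all three fields equal one constant.

In case (i), it gives

$$\nabla f(x+y)\cdot\big(\xi_i(x)-\xi_j(y)\big)=0. \tag{11}$$

Choose $y_1,\dots,y_d$ in the domain of $\varphi_3$ such that (10), with $b_l=y_l$, is not identically zero in $a$. Both $\xi_1$ and $\xi_2$ solve the linear system

$$\nabla f(x+y_l)\cdot\big(\xi(x)-\xi_3(y_l)\big)=0,\qquad l=1,\dots,d.$$

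They are therefore restrictions of a single rational field $\xi$. By symmetry, so is $\xi_3$. Identity (11) holds on an open set, so $\xi\in\mathfrak p(f)$.

For $t=e_1,\dots,e_d$, these fields are pullbacks of the coordinate fields by $\varphi_1$. They commute and are independent, so they form a frame. Pair-rigidity makes them constant. □

### A.2 From finitely many values to an identity

Call a tuple *generic over* a field $F\subset\mathbb R$ if its coordinates are algebraically independent over $F$. We need the following standard fact.

**Specialization.** Let $H$ be an analytic germ at a point $u$ that is generic over $F$. If $H$ is algebraic over $F(x)$ and $H(u)=0$, then $H\equiv0$.

Indeed, clear denominators in its minimal polynomial to obtain $c_0(x)+c_1(x)H+\dots=0$. Evaluation at $u$ gives $c_0(u)=0$, and hence $c_0\equiv0$. Irreducibility then forces $H\equiv0$.

*Proof of Theorem 1.* Let $\Bbbk$ be the field generated by the coefficients of $f$. It is countable, so almost every panel is generic over $\Bbbk$. Fix such a panel and a competing model. By adding unused zero coordinates, assume that the competitor has exactly $d$ channels.

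**Step 1: most of the panel remains generic.** Let $R$ consist of $d$ panel members. Let $F$ be generated by $\Bbbk$, the $p$ parameters of $g$, and the coordinates of $a_l$ and $a_l'$ for $l\in R$. Its transcendence degree over $\Bbbk((a_l)_{l\in R})$ is at most $p+d^2$.

The other $N-d$ panel footprints consequently have transcendence degree at least $d(N-d)-p-d^2$ over $F$. Adjoin them one at a time. At most $p+d^2$ steps increase the degree by less than $d$. By (6), there is a set $I$ of at least $2d+1$ panel members whose footprints are jointly generic over $F$.

**Step 2: the competing footprints are local functions of the true ones.** Put $\Phi(x)=(f(x+a_l))_{l\in R}$. By (10) and genericity of the panel, its Jacobian determinant is not identically zero. Its components are therefore algebraically independent over $F$. For $j\in I$, it follows that $\Phi(a_j)$ is generic over $F$.

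The measured pairs give

$$\Phi(a_j)=\big(g(a_j'+a_l')\big)_{l\in R}. \tag{12}$$

The field $F(a_j')$ has transcendence degree at most $d$ and contains the coordinates of $\Phi(a_j)$. Thus $a_j'$ is algebraic over $F(\Phi(a_j))\subset F(a_j)$.

Each coordinate of $a_j'$ is a simple root of its minimal polynomial over $F(a_j)$. The implicit function theorem gives a real analytic germ $\varphi_j$ at $a_j$, algebraic over $F(x)$, with $\varphi_j(a_j)=a_j'$. By specialization, (12) extends to

$$\Phi(x)=\big(g(\varphi_j(x)+a_l')\big)_{l\in R}.$$

Since $D\Phi(a_j)$ is invertible, so is $D\varphi_j(a_j)$.

**Step 3: these functions are affine.** For distinct $i,j\in I$, specialization at $(a_i,a_j)$ turns the measured pair equality into

$$f(x+y)=g(\varphi_i(x)+\varphi_j(y)).$$

If $q=3$, it likewise gives the identity for triples. Lemma 6, applied to all triples in $I$, shows that $\varphi_j(x)=Lx+c_j$ with one invertible $L$.

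Hence $g(Lx+c_i+c_j)\equiv f(x)$. As $f$ has no periods, $c_i+c_j$ does not depend on the pair. Since $|I|\ge3$, all the $c_j$ equal one vector $c$.

**Step 4: every other controller is determined.** For every controller, define $z_i=L^{-1}(a_i'-c)$. Then $z_j=a_j$ for $j\in I$, and each measured pair gives

$$f(z_i+z_j)=f(a_i+a_j).$$

Suppose $i$ has been paired with $2d+1$ panel members $j$ for which $z_j=a_j$. The field $\Bbbk(z_i,a_i)$ has transcendence degree at most $2d$ over $\Bbbk$. By the counting argument of Step 1, at least one of these $a_j$ is generic over that field. Thus $f(z_i+\cdot)\equiv f(a_i+\cdot)$, and so $z_i=a_i$.

Apply this first to the panel members outside $I$, using partners in $I$. Next apply it to the controllers outside the panel. Finally, introduce a null controller with $a_0=a_0'=0$. Its pairs are the measured single arms, so $z_0=0$ and hence $c=0$. This proves (7). □

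### A.3 A linear test for rigidity

**Lemma 7.** *For reduced rational $f$, the space $\mathfrak p(f)$ is finite-dimensional and consists of polynomial fields. If it contains a nonconstant field, there are a symmetric bilinear map $Q$ and a linear map $M$, not both zero, such that*

$$\nabla f(x)\cdot\big(Q(x,t)+Mt\big)=0\qquad\text{for all }x,t. \tag{13}$$

*Proof.* Let $\mathfrak g$ be the space of pairs $(\xi,\zeta)$ of rational fields satisfying $\nabla f(a+b)\cdot(\xi(a)-\zeta(b))\equiv0$.

Given a finite-dimensional subspace of $\mathfrak g$, choose $b_1,\dots,b_d$ at which all its fields $\zeta$ are regular and (10) is not identically zero. The $d^2$ coordinates of the vectors $\zeta(b_l)$ determine $\xi$. In turn $\xi$ determines $\zeta$, because the gradients span. Thus $\dim\mathfrak g\le d^2$.

Differentiating in the direction $(t,-t)$ shows that $(\partial_t\xi,-\partial_t\zeta)\in\mathfrak g$. The derivatives of $\xi$ therefore span a finite-dimensional space. Suppose a component of $\xi$ had an irreducible factor $w$ in its reduced denominator. Repeated differentiation in a direction with $\partial_tw\not\equiv0$ would raise the order of that pole without bound, a contradiction. Hence $\xi$ is polynomial.

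The same rule shows that $\mathfrak p(f)$ is closed under derivatives of even order. If it has a nonconstant member, it has one of degree one or two, say $\xi(a)=Q(a,a)+Ma+c$. Then

$$\xi(a)-\xi(b)=Q(a+b,a-b)+M(a-b),$$

which gives (13). □

*Proof of Theorem 2(a)–(c).* For each $t$, the field in (13) is affine in $x$. Without affine symmetries it vanishes, so $Q=0$ and $M=0$. Constant fields are affine, so $f$ is also reduced. This proves (a).

For (b), an affine symmetry would satisfy

$$\sum_k\frac{\lambda_kv_k(x)}{(s_k+x_k)^2}\equiv0.$$

Only the $k$th term can have a pole along $x_k=-s_k$. Thus $(s_k+x_k)^2$ divides $v_k$, which forces $v_k=0$.

For (c), write $f=\mathcal N/\mathcal D$ with $\mathcal D=\det(I-\gamma P(x))$. Absence of affine symmetry means that the linear map

$$v\mapsto(\mathcal D\nabla\mathcal N-\mathcal N\nabla\mathcal D)\cdot v$$

is injective on affine fields. Its matrix entries are polynomial in the plant parameters, which range over a convex set. It therefore suffices to find one plant for which it is injective.

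Let state $0$ be absorbing with reward zero. Let state $k\in\{1,\dots,d\}$ have reward one, remain in place with probability $\frac12+x_k$, and otherwise move to $0$. Start uniformly on $\{1,\dots,d\}$, and leave any further states unreachable. The response is

$$\frac1d\sum_k\big(1-\gamma/2-\gamma x_k\big)^{-1},$$

and the argument for (b) applies. □

### A.4 Unrestricted additive kernels

*Proof of Theorem 2(d).* **Step 1: normal form.** Pair-rigidity is unchanged by invertible affine transformations of the value. It is also unchanged by substitutions $x\mapsto Lx+x_0$ with $L$ invertible, under which $\xi$ becomes $L^{-1}\xi(La+x_0/2)$.

Put $n=S-1$. Choose a basis of $\mathbb R^S$ consisting of $\mathbf 1$ and a basis of $\ker\rho$ that begins with $r-(\rho r)\mathbf 1$. In this basis,

$$I-\gamma P=\begin{pmatrix}1-\gamma&w^{\mathsf T}\\0&D\end{pmatrix},\qquad J=\frac{\rho r-w^{\mathsf T}D^{-1}e_1}{1-\gamma}.$$

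The map $P\mapsto(w,D)$ is an affine bijection on the matrices with unit row sums. We may therefore take

$$f(X)=w^{\mathsf T}D^{-1}e_1,\qquad X=\begin{pmatrix}w^{\mathsf T}\\D\end{pmatrix}\in\mathbb R^{(n+1)\times n},$$

with rows indexed from $0$. Define $\pi^{\mathsf T}=(1,-w^{\mathsf T}D^{-1})$ and $v=D^{-1}e_1$. Then

$$df=\pi^{\mathsf T}(dX)v,\qquad \pi^{\mathsf T}X=0,\qquad Xv=f(X)e_0+e_1. \tag{14}$$

Every pair $(\pi,v)$ with $\pi_0=1$ and $v\ne0$ occurs. The gradients $\pi v^{\mathsf T}$ span, so $f$ is reduced.

If $n=1$, then $f=w/D$, and an affine symmetry must be everywhere parallel to $x$. Thus (13) gives $Q(x,t)+Mt=\lambda(t)x$. It follows that $M=0$, and symmetry of $Q$ gives $\lambda=0$. Lemma 7 finishes this case. Assume now that $n\ge2$.

**Step 2: solutions have degree at most two.** Let $\xi\in\mathfrak p(f)$, which is polynomial by Lemma 7. Fix $\pi$ with $\pi_0=1$ and fix $v\ne0$. Consider the affine space

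$$\mathcal X(\pi,v)=\{X:\pi^{\mathsf T}X=0,\ Dv=e_1\}.$$

Matrices with invertible $D$ are dense in it. By (5) and (14),

$$\pi^{\mathsf T}\big(\xi(A)-\xi(B)\big)v=0 \tag{15}$$

whenever $A+B\in\mathcal X(\pi,v)$.

Suppose $\pi^{\mathsf T}X_0=0$ and $X_0v=0$, and take $X_1\in\mathcal X(\pi,v)$. For $s\neq0$ we have $X_0+sX_1\in\mathcal X(\pi,v/s)$. Letting $s\to0$ proves (15) whenever $\pi^{\mathsf T}(A+B)=0$ and $(A+B)v=0$.

Taking $B=-A$ shows that $\xi$ is even. For a rank-one matrix $Y=yz^{\mathsf T}$, define

$$\mathcal T(Y)=\{E:\pi^{\mathsf T}Ev=0\text{ for all }\pi\perp y,\ v\perp z\}.$$

Taking $B=sY-A$ and using evenness gives $\xi(A)-\xi(A-sY)\in\mathcal T(Y)$. The normalization of $\pi$ is removed by scaling and continuity. Thus $\partial_Y\xi\in\mathcal T(Y)$ everywhere, and consequently

$$\partial_{Y_1}\cdots\partial_{Y_k}\xi\in\mathcal T(Y_1)\cap\dots\cap\mathcal T(Y_k).$$

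Write $Y_i=y_iz_i^{\mathsf T}$. In adapted bases, $\mathcal T(Y_i)$ consists of the matrices supported on row $i$ and column $i$. Hence, if $y_1,y_2$ are independent and $z_1,z_2$ are independent,

$$\mathcal T(Y_1)\cap\mathcal T(Y_2)=\{\alpha\,y_1z_2^{\mathsf T}+\beta\,y_2z_1^{\mathsf T}\}. \tag{16}$$

For generic $Y_3$, membership in $\mathcal T(Y_3)$ forces $\alpha=\beta=0$. To see this, choose $v\perp z_3$ with $z_1\cdot v$ and $z_2\cdot v$ nonzero. Since $n+1\ge3$, the numbers $\pi\cdot y_1$ and $\pi\cdot y_2$ are arbitrary for $\pi\perp y_3$.

All third derivatives of $\xi$ therefore vanish. Being even, $\xi$ is a constant plus a homogeneous quadratic.

**Step 3: the quadratic part.** Let $Q$ be the second derivative of $\xi$, and write $Q(Y_1,Y_2)$ as in (16). Fix $z_1,y_2$, and choose nonzero $\pi\perp y_2$ and $v\perp z_1$. Then

$$\pi^{\mathsf T}Q(Y_1,Y_2)v=\alpha\,(\pi\cdot y_1)(z_2\cdot v).$$

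The left side is bilinear in $(y_1,z_2)$. It vanishes if $\pi\cdot y_1=0$ or $z_2\cdot v=0$, so it is a constant multiple of $(\pi\cdot y_1)(z_2\cdot v)$. Thus $\alpha=\alpha(z_1,y_2)$, and symmetry gives $\beta=\alpha(z_2,y_1)$.

For fixed $(y_1,z_2)$, both $Q(Y_1,Y_2)$ and $\beta y_2z_1^{\mathsf T}$ are bilinear in $(z_1,y_2)$. Hence $\alpha=z_1^{\mathsf T}Cy_2$ on a dense set, for some $C\in\mathbb R^{n\times(n+1)}$. This proves

$$\xi(X)=E+XCX$$

with $E$ constant. With $X=A+B$ and $H=A-B$, we have $\xi(A)-\xi(B)=\frac12(XCH+HCX)$. By (5) and (14), $\pi^{\mathsf T}HCXv=0$ for every $H$. Therefore $C(f(X)e_0+e_1)=0$. Since $f$ is nonconstant,

$$Ce_0=Ce_1=0. \tag{17}$$

**Step 4: no nonconstant frame exists.** Let $\mathcal V$ be the span of a frame, of dimension $n(n+1)$. Let $\mathcal C$ be the space of matrices $C$ occurring in $\mathcal V$, and let $\mathcal K$ be its subspace of constant fields. Then $\dim\mathcal V=\dim\mathcal C+\dim\mathcal K$.

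For $E\in\mathcal K$ and $C\in\mathcal C$, commutation gives $ECX+XCE=0$ for all $X$. Hence $EC=\lambda I_{n+1}$ and $CE=-\lambda I_n$ for some scalar $\lambda$. As $EC$ has rank at most $n$, we get $EC=0$ and $CE=0$.

Let $\mu$ and $\nu$ be the dimensions of the spans of all columns and all rows of members of $\mathcal C$, respectively. Then

$$\dim\mathcal C\le\mu\nu,\qquad \dim\mathcal K\le(n-\mu)(n+1-\nu).$$

Adding these bounds gives

$$\dim\mathcal V\le n(n+1)-\mu(n+1-\nu)-\nu(n-\mu).$$

By (17), $\nu\le n-1$. If $\mathcal C\ne0$, then $\mu\ge1$ and the right side is less than $n(n+1)$. Thus $\mathcal C=0$, and the frame is constant. □

*Proof of Corollary 3.* Take $d=S(S-1)$ and use the whole library as the panel. Express a competing system in an integer basis of the matrices with zero row sums. Its baseline, initial law, reward, and discount have at most $S^2+S$ free parameters. The right side of (6) is then

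$$S^4+1-S(2S-1)(S-2)\le S^4+1.$$

Apply Theorems 1 and 2(d). □

### A.5 Indistinguishable plants

*Proof of Theorem 4.* Take a frame $\xi_1,\dots,\xi_d$ that is not constant. For almost every $x_0$, the response is regular at $x_0$ and the fields are independent at $x_0/2$. Commuting independent fields can be straightened. Thus there is an analytic local diffeomorphism $\psi$ with $\psi(x_0/2)=0$ and $D\psi\,\xi_k=e_k$.

By (5), the function $(u,w)\mapsto f(\psi^{-1}(u)+\psi^{-1}(w))$ is annihilated by every $\partial_{u_k}-\partial_{w_k}$. It therefore equals $g(u+w)$ for an analytic $g$. With $\varphi(a)=\psi(x_0/2+a)$,

$$f(x_0+a+b)=g(\varphi(a)+\varphi(b)).$$

Setting one or both footprints to zero gives the single and baseline values.

The difference between the two triple values is analytic. It is not identically zero, since Lemma 6(ii) would otherwise make the frame constant. It is therefore nonzero almost everywhere.

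It remains to realize $g(y)=g(0)+\sum_{\alpha\ne0}c_\alpha y^\alpha$ by a plant. Choose $s>0$ small enough that the weights $w_\alpha=|c_\alpha|(s/\gamma)^{|\alpha|}$ sum to at most one. Give every state the base reward $(1-\gamma)g(0)$.

With probability $w_\alpha$, start on a path of length $|\alpha|$, carrying the sign $\sigma=\operatorname{sgn}c_\alpha$. For each $k$, exactly $\alpha_k$ steps of this path flip $\sigma$ with probability $(1-y_k/s)/2$. The last state of the path pays the additional reward $\sigma$ once and leads to an absorbing state. The remaining initial mass is placed on that absorbing state.

The kernel is affine in $y$ and is stochastic for $\|y\|_\infty\le s$. Its value is

$$g(0)+\sum_\alpha w_\alpha\operatorname{sgn}(c_\alpha)\,\gamma^{|\alpha|}(y/s)^\alpha=g(y).$$

The state space is countable, and it is finite if $g$ is a polynomial. □

### A.6 Analytic tools

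**Plants belong to $\mathcal A(B)$.** Let $\|x\|$ be the operator norm of $\sum_kx_kG_k$ on bounded functions, and discard directions in which it vanishes. John's ellipsoid theorem gives coordinates with $\|x\|\le|x|\le\sqrt d\,\|x\|$. Feasible footprints form a convex set and satisfy $\|x\|\le2$.

A complex displacement of length at most $(1-\gamma)/4$ changes the kernel by at most $(1-\gamma)/2$ in operator norm. The Neumann series then shows that the response is holomorphic and bounded by $2/(1-\gamma)$. Unused zero coordinates restore the dimension to $d$.

We use three published inequalities.

- **Łojasiewicz** (Bochnak et al., 1998, Corollary 2.6.7). If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u=0$ implies $v=0$, then $|v|\le C|u|^\kappa$ for some $C,\kappa>0$.
- **Brudnyi and Ganzburg (1973).** For a convex body $K\subset\mathbb R^D$, a subset $E$ of positive measure, and a polynomial $P$ of degree at most $k$,
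$$\sup_K|P|\le\big(4D|K|/|E|\big)^k\sup_E|P|.$$
- **Wongkew (1993).** For a nonzero real polynomial of degree at most $k$ on $\mathbb R^D$, the $\delta$-neighborhood of its zeros in a ball of radius $\ell$ has volume at most $C_D\sum_{j=1}^D(k\delta)^j\ell^{D-j}$.

**Lemma 8** (Propagation from samples)**.** *Fix $D$ and $c_0,C_0>0$. Let $K\subset\mathbb R^D$ be convex, with diameter at most $C_0$. Let $h$ be holomorphic and bounded by $C_0$ on the complex $c_0$-neighborhood of $K$, and real at real points. Suppose $|h|\le C_0e^{-c_0/\delta}$ on a $\delta$-separated set $Z\subset K$ with at least $c_0\delta^{-D}$ points. Then, for small $\delta$, the function $h$ and its derivatives up to any fixed order are bounded on $K$ by $Ce^{-\kappa/\delta}$. The constants depend only on $D,c_0,C_0$ and that order.*

*Proof.* Divide a cube containing $K$ into cubes of a small side $\ell$. One of them contains at least $\theta(\ell/\delta)^D$ points of $Z$, where $\theta>0$ does not depend on $\ell$. Let $U$ be the real ball of radius $2\sqrt D\,\ell$ about one of these points.

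Let $P$ be the Taylor polynomial of $h$ of degree $k$ at the center of $U$. Cauchy's estimates give $|h-P|\le C(C\ell)^k$ on the complex ball with the same center and radius. At the selected points,

$$|P|\le\tau:=C_0e^{-c_0/\delta}+C(C\ell)^k.$$

The balls of radius $\delta/2$ about these points are disjoint, lie in $U$, and have total volume at least $c\theta\ell^D$. Each either lies in $\{|P|\le2\tau\}$ or meets $\{P=\pm2\tau\}$. By Wongkew's bound, those of the second kind have total volume at most $Ck\delta\ell^{D-1}$ when $k\delta\le\ell$. For $k=\lfloor c_1/\delta\rfloor$ and sufficiently small $c_1$, this is at most half the total.

The Brudnyi–Ganzburg inequality now gives $|P|\le C_1^k\tau$ on $U$, with $C_1$ independent of $\ell$. Chebyshev's growth bound, applied in each coordinate of an inscribed cube, extends this estimate to the complex ball with a larger $C_1$.

Choose $\ell$ so that $C_1C\ell<1/2$. Then choose $c_1$ also small enough that $c_1\log C_1<c_0/2$. It follows that $|h|\le Ce^{-\kappa/\delta}$ on a complex ball of fixed radius centered in $K$.

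Hadamard's three-circles theorem, applied on complex lines, propagates this bound along a chain of boundedly many balls, with a smaller $\kappa$. It reaches a fixed complex neighborhood of $K$. Cauchy's estimates give the derivatives. □

A real ball of fixed radius contains a set $Z$ of the required size. Thus the lemma also propagates smallness from such a ball.

### A.7 Stable reconstruction

*Proof of Theorem 5.* Put $\delta=1/\log(1/\eta)$. A quantity is *uniform* if it depends only on $(f,\Omega,W_0,B)$. A quantity is *small* if it is bounded by $Ce^{-\kappa/\delta}=C\eta^\kappa$, with uniform constants that may change between uses.

Call a set of panel members *thick* if its footprints are $\delta$-separated and number at least $c\delta^{-d}$, for a uniform $c>0$. If a thick set is split into uniformly many parts, one part is thick.

**Step 1: a chart relating the two sets of footprints.** Choose distinct $a_*,b_1,\dots,b_d$ in the interior of $W_0$ such that the vectors $\nabla f(a_*+b_l)$ are independent. Choose panel members $j_l$ with $|a_{j_l}-b_l|\le\delta$. Define

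$$\Phi(a)=\big(f(a+a_{j_l})\big)_{l\le d},\qquad \Psi(y)=\big(g(y+a_{j_l}')\big)_{l\le d}.$$

For small $\delta$, the map $\Phi$ has a holomorphic local inverse, with uniform bounds, on a ball of uniform radius about $\Phi(a_*)$.

The net condition gives a thick set $I$ with footprints sufficiently near $a_*$. For $i\in I$, the map $\Psi$ is holomorphic and bounded within distance $1/B$ of $a_i'$. The measured pairs show that $\Psi(a_i')-\Phi(a_i)$ is small.

All these $a_i'$ lie in the ball of radius $B$. After passing to a thick subset, they lie in one real ball, on a uniform complex neighborhood of which $\psi=\Phi^{-1}\circ\Psi$ is holomorphic and uniformly bounded. The difference $\psi(a_i')-a_i$ is small, so the points $\psi(a_i')$ are $\delta/2$-separated.

We claim that $D\psi(a_i')$ has a uniformly bounded inverse on a thick subset. Cover the real ball by $O(\delta^{-d/2})$ cubes of side $\sqrt\delta$. Suppose the least singular value of $D\psi$ is below $\lambda$ somewhere in a cube. By Taylor's theorem, the image of that cube lies in a box with $d-1$ sides of length $O(\sqrt\delta)$ and one side of length $O(\lambda\sqrt\delta+\delta)$. Such a box contains

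$$O\big(\delta^{-(d-1)/2}(\lambda\delta^{-1/2}+1)\big)$$

of the separated points. Summing over cubes gives $O((\lambda+\sqrt\delta)\delta^{-d})$. For a sufficiently small uniform $\lambda$, this is less than $|I|/2$, which proves the claim.

The inverse function theorem and a further subdivision now give:

- a thick set $I$, and a real ball $W\subset W_0$ of uniform radius containing its footprints;
- a local inverse $\varphi$ of $\psi$, holomorphic on a uniform neighborhood of $W$, with $\varphi$, $D\varphi$, and $(D\varphi)^{-1}$ uniformly bounded;
- small differences $\varphi(a_i)-a_i'$ for all $i\in I$.

Measured arms in $I$ are feasible. By taking $W$ sufficiently narrow, we may assume that sums of two points of $\varphi(W)$ lie within $1/(4B)$ of $\Omega'$. If $q=3$, we may assume the same for sums of three.

**Step 2: an approximate functional equation.** The function

$$E(a,b)=f(a+b)-g(\varphi(a)+\varphi(b))$$

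is holomorphic and bounded on a uniform neighborhood of $W^2$. It is small at $(a_i,a_j)$ for distinct $i,j\in I$. Lemma 8, in dimension $2d$, shows that $E$ and its first derivatives are small on $W^2$. If $q=3$, the same argument applies to the triple difference on $W^3$.

**Step 3: the chart is almost affine.** Put $\xi_k=(D\varphi)^{-1}e_k$. These fields commute.

Suppose $q=3$. Differentiating as in Lemma 6 shows that $\nabla f(a+b+w)\cdot(\xi_k(a)-\xi_k(b))$ is small on $W^3$. By compactness and reducedness, the supremum of $|\nabla f\cdot v|$ on any ball of a given uniform radius in $\Omega$ is at least $c|v|$. Hence $\xi_k(a)-\xi_k(b)$ is small on $W^2$.

Suppose instead that $q=2$. Then

$$\nabla f(a+b)\cdot\big(\xi_k(a)-\xi_k(b)\big)\quad\text{is small on }W^2. \tag{18}$$

The ball $W$ contains a ball from a fixed finite list. In that ball, fix points $y_1,\dots,y_d$ and a closed ball $W'$ such that the vectors $\nabla f(a+y_l)$ are independent for all $a\in W'$. For $u=(u_1,\dots,u_d)\in(\mathbb R^d)^d$, let $\xi^u$ be the rational field solving

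$$\nabla f(a+y_l)\cdot\big(\xi^u(a)-u_l\big)=0,\qquad l=1,\dots,d.$$

It depends linearly on $u$. Taking $u^k=(\xi_k(y_l))_l$, equation (18) shows that $\xi_k-\xi^{u^k}$ is small on $W'$. By Lemma 8, so is its derivative.

The tuple $\mathbf u=(u^1,\dots,u^d)$ lies in a fixed compact semialgebraic set on which the fields $\xi^{u^k}$ are independent at the center of $W'$. Define two polynomials in $\mathbf u$:

$$\mathcal R=\sum_k\iint_{W'\times W'}\big|\nabla f(a+b)\cdot(\xi^{u^k}(a)-\xi^{u^k}(b))\big|^2+\sum_{k,l}\int_{W'}\big|[\xi^{u^k},\xi^{u^l}]\big|^2,$$

$$\mathcal R_0=\sum_k\int_{W'}\big|D\xi^{u^k}\big|^2.$$

On the compact set, $\mathcal R=0$ means that the fields form a frame. Pair-rigidity then gives $\mathcal R_0=0$. At our tuple $\mathcal R$ is small, so Łojasiewicz's inequality makes $\mathcal R_0$ small. Norms on the finite-dimensional space of fields $D\xi^u$ are equivalent. Hence $D\xi_k$ is small on $W'$, and by Lemma 8 on $W$.

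In both cases, $D\varphi$ is constant on $W$ up to a small error. Therefore

$$\varphi(a)-La-c\quad\text{is small on }W, \tag{19}$$

where $L$, $L^{-1}$, and $c$ are uniformly bounded.

**Step 4: the responses agree.** Write $f=\mathcal N/\mathcal D$ in lowest terms, and put $G(x)=g(Lx+2c)$. Let

$$K=\{x\in\mathbb R^d:\operatorname{dist}(Lx+2c,\Omega')\le1/(2B)\}.$$

This set is convex and uniformly bounded. It contains $W+W$, and $G$ is holomorphic and bounded on a uniform neighborhood of it. By Step 2 and (19), $G-f$ is small on $W+W$. Lemma 8 gives

$$\mathcal DG-\mathcal N\quad\text{is small on }K. \tag{20}$$

**Step 5: all footprints agree.** Include the null controller $a_0=a_0'=0$, and put $z_i=L^{-1}(a_i'-c)$ for every controller. Feasibility of the measured arms bounds all $a_i$ and $z_i$ uniformly. For $j\in I$, the difference $z_j-a_j$ is small.

For $j\in I\setminus\{i\}$, we have $z_i+z_j\in K$, and $G(z_i+z_j)$ is within $\eta$ of $f(a_i+a_j)$. By (20), the polynomial

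$$H_i(b)=\mathcal N(z_i+b)\,\mathcal D(a_i+b)-\mathcal D(z_i+b)\,\mathcal N(a_i+b)$$

is small at each such $b=a_j$. Lemma 8 makes it small on $W$. Its degree is fixed, so all its coefficients are small.

These coefficients are fixed polynomials in $(z_i,a_i)$. They vanish simultaneously only when $z_i=a_i$, because $f$ has no periods. Łojasiewicz's inequality shows that $z_i-a_i$ is small, uniformly in $i$. The case $i=0$ shows that $c$ is small. This proves the first bound in (9).

Finally, let $T$ be feasible in both systems, and put $x=L^{-1}(a_T'-2c)\in K$. Then

$$J'(T)=G(x),\qquad |x-a_T|\le C(1+|T|)\eta^\kappa.$$

If the right side of this inequality is below a uniform threshold, then $x$ lies in a neighborhood of $\Omega$ on which $|\mathcal D|$ is bounded below and $f$ is Lipschitz. Equation (20) gives the second bound in (9). Otherwise that bound follows from boundedness of both values, after increasing $C$. □
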